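# The Price of Minimax Tilting: Sharp Bounds for Normal Orthant Probabilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Botev's estimator of a multivariate normal probability selects its tilting parameter by minimizing the largest likelihood ratio rather than the variance. We determine how much this choice can cost. For one-sided constraints in $d$ dimensions and any fixed order of integration, the second moment of the minimax estimator is at most $2^d$ times that of any other constant tilt. In the same setting, the minimax accept-reject sampler needs on average at most $2^{3d/2}$ times as many trials as the relative second moment of any tilt, even a state-dependent one. Both bounds are attained up to a factor of order $d^2$, and the competitor that attains them is Genz's untilted estimator. For two-sided constraints we obtain the weaker bound $4^d$. We also construct orthant problems, ordered by the standard heuristic, on which Genz's estimator has relative variance below any given $\varepsilon$, while that of the minimax estimator grows exponentially in $d$ at a rate depending on $\varepsilon$.

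## 1 Introduction

Since Wald (1950) placed the minimax principle at the center of decision theory, it has faced one persistent objection: a rule designed for the worst case may be a poor rule for the cases that actually occur.

In this article we measure the force of this objection for the computation of

$$\ell=\mathbb P(\mathbf l\le L\mathbf Z\le \mathbf u),\qquad \mathbf Z\sim\mathsf N(\mathbf 0,I_d),\qquad \mathbf l<\mathbf u, \tag{1}$$

where $L$ is the lower triangular factor of a positive definite matrix $\Sigma=LL^\top$. We call the problem *one-sided* if $\mathbf l$ is finite and $\mathbf u=\boldsymbol\infty$. One-sided problems arise in probit regression (Durante, 2019) and in censored Gaussian process models (Cao and Katzfuss, 2023).

The classical method for (1) is the separation of variables (SOV) estimator of Genz (1992). Botev (2017) added a tilting parameter $\boldsymbol\mu\in\mathbb R^d$, with $\boldsymbol\mu=\mathbf 0$ giving SOV, and chose it to minimize the supremum of the likelihood ratio. The resulting minimax exponentially tilted (MET) estimator comes with an exact sampler. Botev proved that it has bounded or vanishing relative error in one-sided tail regimes with $d$ and $\Sigma$ fixed, and found it more accurate than SOV throughout his experiments. Cao and Katzfuss (2023) take it as their standard of accuracy.

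These results leave open how much better a different tilt could be. Ridgway (2016) studies the deterioration of SOV with the dimension, and Bai, Dieker and Lam (2023) do the same for classical exponential tilting. Chan, Glynn and Kroese (2011) compare the cross-entropy and variance-minimizing parameters in other rare-event problems. Closest in spirit to our examples are those of Glasserman and Wang (1997), where a tilt suggested by large deviations does worse than no tilt. We know of no earlier worst-case comparison of the minimax tilt with the variance-minimizing one.

Our first goal is to make this comparison sharp for one-sided problems, with the same order of integration for both estimators. Changing the constant tilt can reduce the second moment by a factor of 2 per dimension, and no more. For the number of accept-reject trials, measured against the best relative second moment, the factor is $2\sqrt2$ per dimension.

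Our second goal is to show that an exponential loss can occur on a problem that is easy. We construct orthant probabilities for which a single SOV replication is accurate, while an average of exponentially many MET replications is, with high probability, too small by an exponential factor. The dimension grows in these examples, so they do not contradict Botev's theorems. They show that the advantage of MET over SOV does not hold in general.

The upper bounds rest on writing the second moment as a normal orthant integral in $2d$ dimensions. We bound the cost of moving the mean of this integrand by the probability flux through the faces of the orthant. The two faces belonging to one variable essentially share a single flux bound, which leads to $2^d$ instead of $4^d$.

## 2 Background on the SOV and Minimax Estimators

Divide the $k$-th component of $L\mathbf Z$ by $L_{kk}$, and translate it if convenient. Then

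$$\ell=\int_{\mathscr C}p(\mathbf y)\,\mathrm d\mathbf y,\qquad p(\mathbf y)=\prod_{k=1}^d\phi\big(y_k-m_k(\mathbf y)\big),\qquad \mathbf m(\mathbf y)=\mathbf m_0+B\mathbf y .$$

Here $\mathscr C=I_1\times\dots\times I_d$ is a product of intervals, $B$ is strictly lower triangular, and $\phi$ is the standard normal pdf. We write $\Phi$ for its cdf and $\overline\Phi=1-\Phi$. For one-sided problems we take $I_k=[0,\infty)$. Every pair $(\mathbf m_0,B)$ then corresponds to a one-sided problem (1).

Let $q_k(\cdot\,;\theta)$ be the pdf of $\mathsf N(\theta,1)$ truncated to $I_k$. The tilted proposal and its unbiased estimator are

$$g(\mathbf y;\boldsymbol\mu)=\prod_{k=1}^d q_k\big(y_k;m_k(\mathbf y)+\mu_k\big),\qquad \hat\ell=\frac{p(\mathbf Y)}{g(\mathbf Y;\boldsymbol\mu)},\quad \mathbf Y\sim g(\cdot\,;\boldsymbol\mu).$$

A tilt is a constant vector unless we call it *state-dependent*, in which case $\mu_k$ may be any measurable function of $y_1,\dots,y_{k-1}$. We measure a tilt by its relative second moment

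$$M(\boldsymbol\mu)=\frac{\mathbb E_{\boldsymbol\mu}\hat\ell^{\,2}}{\ell^2}=1+\frac{\operatorname{Var}_{\boldsymbol\mu}(\hat\ell)}{\ell^2}.$$

The function $\psi(\mathbf y;\boldsymbol\mu)=\ln[p(\mathbf y)/g(\mathbf y;\boldsymbol\mu)]$ is concave in $\mathbf y$ (Botev, 2017). The minimax tilt $\boldsymbol\mu^*$ attains

$$\psi^*=\min_{\boldsymbol\mu}\sup_{\mathbf y\in\mathscr C}\psi(\mathbf y;\boldsymbol\mu).$$

### 2.1 Variable Reordering

Both estimators are normally preceded by the heuristic of Gibson, Glasbey and Elston (1994); see Genz and Bretz (2009). At each step it selects the remaining variable with the smallest conditional probability of meeting its constraint. It then fixes that variable at its truncated conditional mean. Our upper bounds hold for every order, and hence for this one.

### 2.2 Accept-Reject Simulation

The exact sampler with proposal $g(\cdot\,;\boldsymbol\mu^*)$ needs on average

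$$K=\exp(\psi^*)/\ell$$

trials. Since the MET estimator never exceeds $\exp(\psi^*)$, we have $M(\boldsymbol\mu^*)\le K$.

## 3 Second Moments Around the Saddle Point

We use four standard facts.

* **(F1)** Marginals of log-concave functions are log-concave (Prékopa, 1973).
* **(F2)** Restricting a normal law to a convex set does not increase the variance of any linear functional (Brascamp and Lieb, 1976).
* **(F3)** The variance of $\mathsf N(\theta,1)$ truncated to $[0,\infty)$ increases with $\theta$ (Sampford, 1953).
* **(F4)** Let $V>0$ have a log-concave survival function $S$. Then $-S'(0+)\le1/\mathbb EV$, and $V$ is smaller in convex order than the exponential variable with the same mean.

To see (F4), note that $\ln S(s)+s/\mathbb EV$ is concave and vanishes at zero. Since $S(s)$ and $e^{-s/\mathbb EV}$ have equal integrals, this function is first nonnegative and then nonpositive. The first claim follows directly, and the second from the cut criterion of Karlin and Novikoff (1963).

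For $y$ in the interior of $I_k$, let $\theta_k(y)$ be the parameter for which $q_k(\cdot\,;\theta)$ has mean $y$, and let $v_k(y)$ be the corresponding variance. This parameter maximizes $q_k(y;\theta)$. Define

$$h_k(y)=-\ln\max_\theta q_k(y;\theta),\qquad \tau_k(y)=y-\theta_k(y).$$

Then $h_k'=\tau_k$, and $\tau_k'=1-1/v_k\le0$ by (F2). Direct integration shows that $\tau_k(y)$ equals the value of $q_k(\cdot\,;\theta_k(y))$ at the left endpoint minus its value at the right endpoint. Hence (F4) gives

$$-\frac1{\sup I_k-y}\le\tau_k(y)\le\frac1{y-\inf I_k}. \tag{2}$$

For $I_k=[0,\infty)$ we drop the index. In this case $v(y)=1-y\tau(y)$, so (F3) and (F4) yield

$$\tau\text{ is positive, decreasing and convex},\qquad y\tau(y)\text{ is decreasing},\qquad 1-y^2\le y\tau(y)\le1. \tag{3}$$

Also $\tau(y)\to\infty$ as $y\downarrow0$, and $y\tau(y)\to0$ as $y\uparrow\infty$.

The next lemma expresses all the quantities of interest in terms of the saddle point. Its proof, like those of the theorems, is in the appendix.

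**Lemma 3.1 (Doubled Integral).** *The function $\Psi(\mathbf y)=\ln p(\mathbf y)+\sum_kh_k(y_k)$ has a unique stationary point $\mathbf a$ in the interior of $\mathscr C$, which is its maximizer. Moreover, $\psi^*=\Psi(\mathbf a)$ and $\mu_k^*=\theta_k(a_k)-m_k(\mathbf a)$.*

*Put $t_k=\tau_k(a_k)$, $C=\exp(-\sum_kh_k(a_k))$, $\mathbf z=\mathbf y-\mathbf a$ and $\mathbf z'=\mathbf y'-\mathbf a$. Then*

$$(I-B)^\top(\mathbf t+\boldsymbol\mu^*)=\mathbf t, \tag{4}$$

$$\frac1K=C\int_{\mathscr C}\exp\Big(-\mathbf t^\top\mathbf z-\tfrac12\|\mathbf z-B\mathbf z\|^2\Big)\mathrm d\mathbf y, \tag{5}$$

*and, for every $\boldsymbol\nu\in\mathbb R^d$,*

$$\frac{M(\boldsymbol\mu^*+\boldsymbol\nu)}{K^2}=C^2\iint_{\mathscr C\times\mathscr C}\exp\Big(\boldsymbol\nu^\top(\mathbf y'-\mathbf y)-Q(\mathbf y,\mathbf y')\Big)\mathrm d\mathbf y\,\mathrm d\mathbf y', \tag{6}$$

*where*

$$Q(\mathbf y,\mathbf y')=\mathbf t^\top(\mathbf z+\mathbf z')+\tfrac12\|\mathbf z-B\mathbf z\|^2+\tfrac12\|\mathbf z'-B\mathbf z\|^2 .$$

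*Finally, every constant or state-dependent tilt satisfies*

$$\frac{M(\boldsymbol\mu)}{K^2}\ge C\int_{\mathscr C}\exp\Big(-2\mathbf t^\top\mathbf z-\|\mathbf z-B\mathbf z\|^2+\sum_k[h_k(y_k)-h_k(a_k)]\Big)\mathrm d\mathbf y. \tag{7}$$

## 4 Theoretical Limits of Minimax Tilting

Our first result limits what any other choice of tilt can gain. It involves no asymptotic regime and no bound on the condition number of $\Sigma$.

**Theorem 4.1 (Price of Minimax Tilting).** *Consider any problem (1), with a fixed order of integration.*

*(a) If the problem is one-sided, then $M(\boldsymbol\mu^*)\le2^d\,M(\boldsymbol\mu)$ for every $\boldsymbol\mu\in\mathbb R^d$.*

*(b) If the problem is one-sided, then $K\le2^{3d/2}\,M(\boldsymbol\mu)$ for every constant or state-dependent tilt.*

*(c) For general bounds $\mathbf l<\mathbf u$, we have $K\le4^d\,M(\boldsymbol\mu)$ for every constant or state-dependent tilt.*

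Both $M$ and $K$ multiply over independent blocks of variables, so any loss in a fixed dimension compounds exponentially. The issue is therefore the base of the exponential. The bases in (a) and (b) cannot be reduced, even if SOV is the only competitor.

**Theorem 4.2 (Sharpness Against the SOV Estimator).** *For every $d\ge4$ there is a one-sided problem, with a prescribed order of integration, for which*

$$M(\boldsymbol\mu^*)\ge\frac{2^d}{(d+1)^2}\,M(\mathbf 0)\qquad\text{and}\qquad K\ge\frac{2^{3d/2}}{3(d+1)^2}\,M(\mathbf 0).$$

Thus, over one-sided problems and orders of integration,

$$\lim_{d\to\infty}\Big(\sup\frac{M(\boldsymbol\mu^*)}{\inf_{\boldsymbol\mu}M(\boldsymbol\mu)}\Big)^{1/d}=2,\qquad \lim_{d\to\infty}\Big(\sup\frac{K}{\inf_{\boldsymbol\mu}M(\boldsymbol\mu)}\Big)^{1/d}=2\sqrt2 .$$

One might still hope that large losses occur only when SOV is itself useless, or only when the reordering step is omitted. The next theorem excludes both possibilities.

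**Theorem 4.3 (Failure on an Easy Problem).** *For every $\varepsilon>0$ there is a $c>0$ with the following property. For all sufficiently large odd $d$ there is a one-sided problem, ordered by the heuristic of Section 2.1, such that*

$$M(\mathbf 0)\le1+\varepsilon\qquad\text{and}\qquad K\ge M(\boldsymbol\mu^*)\ge e^{cd}.$$

*Moreover, the average $\bar\ell$ of any fixed number $N\le e^{cd}$ of MET replications, not necessarily independent, satisfies*

$$\mathbb P\big(\bar\ell\le e^{-cd}\ell\big)\ge1-2e^{-cd}.$$

Because independence is not required, the last statement also covers randomized quasi Monte Carlo with uniformly distributed points. Letting $\varepsilon$ decrease slowly with $d$ gives a sequence of problems on which SOV has vanishing relative error, while $M(\boldsymbol\mu^*)\ge\exp(d^{1-o(1)})$.

## 5 Examples

We now describe the constructions behind Theorems 4.2 and 4.3. The explanations in this section are informal, and the estimates are proved in the appendix.

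**Example I (a thin tube).** Take $n=d-1$ variables so far in the tail that, after scaling, the minimax proposal makes them independent unit exponentials $u_1,\dots,u_n$. Choose $B$ so that the target density is asymptotically proportional to

$$\exp\Big(-\sum_{k=1}^nu_k-\frac{R^2}2\sum_{k=3}^n(u_{k-1}-u_{k-2})^2\Big),\qquad \mathbf u\ge\mathbf 0 .$$

For large $R$ the target lies in a thin tube around $u_1=\dots=u_{n-1}$. Its mass is where these coordinates are of order $1/n$, whereas the saddle point has $u_k\approx1$.

Raising the rate of the proposal from 1 to $\lambda$ increases its density on the relevant part of the tube by roughly $\lambda^n$. The limiting second moment is finite only for $\lambda<2$, which explains the factor $2^d$. One additional variable turns this better proposal into the SOV proposal.

**Example II (constraints that the saddle point misses).** Fix $\gamma\ge2$ and set

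$$\varrho=\overline\Phi(\gamma),\qquad b=\sqrt{2\pi},\qquad \kappa=b/\varrho,\qquad \eta=\kappa\gamma^2 .$$

With independent standard normal variables $\xi_0,\xi_j,\zeta_j$, $j=1,\dots,n$, define

$$T=\sqrt n\,\xi_0-n,\qquad U_j=\xi_j+\frac{bT}n,\qquad V_j=U_j+\frac{\eta(\zeta_j+\gamma)-\kappa T}{n}. \tag{8}$$

Let $\ell$ be the probability that all $d=2n+1$ variables are nonnegative.

Given only $T\ge0$, the variable $T$ is nearly a unit exponential. The constraints $U_j\ge0$ multiply its density by about $e^{2T}$. For large $\gamma$, the constraints $V_j\ge0$ multiply it by about $e^{-2T}$. The two effects cancel, and the SOV weight is almost constant.

However, the second effect acts only through the few $U_j$ that lie within $O(1/n)$ of zero. In the saddle-point equations every $U_j$ sits at its proposal mean, which exceeds $3/4$. The minimax program therefore sees the factor $e^{2T}$ but not $e^{-2T}$. It moves $T$ to order $n$, although the target keeps $T$ of order one.

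## Concluding Remarks

For one-sided problems, the worst-case price of the minimax criterion is a factor of 2 per dimension for estimation and $2\sqrt2$ per dimension for exact simulation. Example II shows that an exponential price can be paid even when the untilted proposal is nearly perfect. A comparison with an SOV run is therefore a useful check on a high-dimensional MET estimate.

We have not determined the sharp bases for two-sided constraints, where our upper bound is 4. Nor do we claim that the examples defeat MET under every order of integration: the order is prescribed in Theorem 4.2, and is the standard heuristic order in Theorem 4.3.

## A Appendix

### A.1 Proof of Lemma 3.1

By the definition of $h_k$, we have $\Psi(\mathbf y)=\min_{\boldsymbol\mu}\psi(\mathbf y;\boldsymbol\mu)$. Each $h_k$ is concave and bounded above by $\frac12\ln(2\pi)$. It tends to $-\infty$ at a finite endpoint, because the value of $q_k(\cdot\,;\theta)$ there is unbounded in $\theta$. Hence the strictly concave function $\Psi$ has a unique maximizer $\mathbf a$, which is interior.

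Define $\boldsymbol\mu^*$ by the stated formula. It is the unique minimizer of $\psi(\mathbf a;\cdot)$. The function $\psi(\cdot\,;\boldsymbol\mu^*)-\Psi$ is nonnegative and vanishes at $\mathbf a$, so $\nabla_{\mathbf y}\psi(\mathbf a;\boldsymbol\mu^*)=\mathbf 0$. By concavity, $\mathbf a$ maximizes $\psi(\cdot\,;\boldsymbol\mu^*)$. Thus $(\mathbf a,\boldsymbol\mu^*)$ is a saddle point, and $\boldsymbol\mu^*$ is the unique minimax tilt.

Stationarity of $\Psi$ says that $\nabla\ln p(\mathbf a)=-\mathbf t$, that is, $(I-B)^\top(\mathbf a-\mathbf m(\mathbf a))=\mathbf t$. Since $\mathbf a-\mathbf m(\mathbf a)=\mathbf t+\boldsymbol\mu^*$, this is (4). Expanding the quadratic $\ln p$ at $\mathbf a$ gives

$$p(\mathbf y)e^{-\psi^*}=C\exp\big(-\mathbf t^\top\mathbf z-\tfrac12\|\mathbf z-B\mathbf z\|^2\big),$$

and (5) follows.

Next, $M(\boldsymbol\mu)/K^2=\int_{\mathscr C}(pe^{-\psi^*})^2/g$. The $k$-th factor of $g(\mathbf y;\boldsymbol\mu^*+\boldsymbol\nu)$ is

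$$\frac{\exp\big((\nu_k-t_k)z_k-\frac12(z_k-(B\mathbf z)_k)^2\big)}{\int_{I_k}\exp\big((\nu_k-t_k)z_k'-\frac12(z_k'-(B\mathbf z)_k)^2\big)\,\mathrm dy_k'},$$

which yields (6). For (7), use $1/g(\mathbf y;\boldsymbol\mu)\ge\exp\sum_kh_k(y_k)$. ∎

### A.2 Two Auxiliary Lemmas

Let $Q$ be any quadratic polynomial on $\mathbb R^N$ with positive definite Hessian $H$. For $\mathbf w>\mathbf 0$ define

$$\Lambda(\mathbf w)=\min_{\boldsymbol\vartheta}\ \ln\int_{\mathbf x\ge-\mathbf w}\exp\big(\boldsymbol\vartheta^\top\mathbf x-\tfrac12\mathbf x^\top H\mathbf x\big)\,\mathrm d\mathbf x .$$

Up to sign and a quadratic term, this is a Cramér transform. It is a normal analogue of the entropic barrier of Bubeck and Eldan (2015).

The objective is smooth, has positive definite Hessian in $\boldsymbol\vartheta$, and is coercive because $\mathbf 0$ is interior to the domain of integration. The minimizer is therefore unique and smooth in $\mathbf w$. At the minimizer, the normalized integrand is the pdf of a vector $\mathbf X$ with mean zero.

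Let $P_{\mathbf w}$ be the law of $\mathbf w+\mathbf X$. It has mean $\mathbf w$, and it is the restriction to the positive orthant of a normal law with covariance $H^{-1}$.

**Lemma A.1 (Boundary Flux).**

*(i) For every $\boldsymbol\vartheta$ and every $\mathbf w>\mathbf 0$,*

$$\ln\int_{\mathbf y\ge\mathbf 0}e^{\boldsymbol\vartheta^\top\mathbf y-Q(\mathbf y)}\,\mathrm d\mathbf y\ \ge\ \boldsymbol\vartheta^\top\mathbf w-Q(\mathbf w)+\Lambda(\mathbf w),$$

*with equality when $\mathbf w$ is the mean of the normalized integrand.*

*(ii) The derivative $\partial_k\Lambda(\mathbf w)$ is the density at zero of the $k$-th marginal of $P_{\mathbf w}$. It lies in $[0,1/w_k]$.*

*(iii) The differential entropy of $P_{\mathbf w}$ is $\Lambda(\mathbf w)+\frac12\operatorname{tr}(H\operatorname{Cov}P_{\mathbf w})$.*

*Proof.* For (i), expand $Q$ at $\mathbf w$ and use the definition of $\Lambda$. For (ii), the envelope theorem allows us to differentiate only the limit of integration, and the bound follows from (F1) and (F4). For (iii), take the expectation of minus the logarithm of the pdf of $\mathbf X$. ∎

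The second lemma is the elementary inequality from which the constant 2 arises.

**Lemma A.2 (Cost of Moving One Pair).** *Let $F$ be continuously differentiable on $(0,\infty)^2$, with*

$$0\le\partial_1F(w,w')\le\frac1w,\qquad \tau(w')\le\partial_2F(w,w')\le\frac1{w'}, \tag{9}$$

$$(\partial_1F+\partial_2F)(s,s)\le\frac1{s-s_0}\quad\text{for } s>s_0=\frac1{\sqrt2}. \tag{10}$$

*Then, for all $a,w,w'>0$ and $\hat w=(w+a)/2$,*

$$F(w,w')-F(\hat w,\hat w)\le\ln2+\tau(a)(w'-a)+\tfrac16(w'-w)^2 .$$

*Proof.* Denote the left side by $\Delta$. Put $t=\tau(a)$, $\omega=at\in(0,1]$ and $D=w'-w$.

We need two numerical values of the curve $t=\phi(\theta)/\Phi(\theta)$, $a=\theta+t$. At $\theta=1$ we have $(a,\omega)\approx(1.2876,\,0.3703)$, and at $\theta=1.45$ we have $(a,\omega)\approx(1.6005,\,0.2409)$. By (3),

$$a\le1.28\ \Rightarrow\ \omega>1/3,\qquad\qquad a\le1.6\ \Rightarrow\ \omega>0.24. \tag{11}$$

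**Case $w'\le\hat w$.** Moving one coordinate at a time and using (9),

$$\Delta\le\max\{0,\ln(w/\hat w)\}-\int_{w'}^{\hat w}\tau(s)\,\mathrm ds .$$

If $w\le a$, then $w\le\hat w\le a$. Hence $\Delta\le-t(\hat w-w')\le t(w'-a)+\omega/2$, and $\omega/2<\ln2$. If $w>a$, then the first term is at most $\ln2$ and the integral is at least $t(a-w')$.

**Case $w'>\hat w$ and $w\le a$.** Now (9) gives

$$\Delta\le\ln\frac{w'}{\hat w}=\ln2+\ln\frac{w'}{w+a}.$$

If $w'\le a$, the last term is at most $(w'-a)/a\le t(w'-a)$. If $a<w'\le w+a$, it is nonpositive and we are done.

Otherwise $x=D/a>1$. Then $w'/(w+a)\le x$ and $t(w'-a)\ge\omega(x-1)$, so it suffices to show that

$$\ln x\le\omega(x-1)+a^2x^2/6. \tag{12}$$

For $a>1.28$ this follows from $\ln x\le x^2/(2e)$. For $a\le1.28$ we have $\omega>1/3$ by (11), and $a^2\ge1-\omega$ by (3). The right side of (12) is then at least $\omega(x-1)+(1-\omega)x^2/6$, which is a convex combination of

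$$x-1\qquad\text{and}\qquad (x-1)/3+x^2/9 .$$

Both dominate $\ln x$. For the second, the difference is convex and has its minimum at $x=3/2$, where it equals $5/12-\ln(3/2)>0$.

**Case $w'>\hat w$ and $w>a$.** Suppose first that $a\le1.6$. From (9) and $\hat w^2\ge wa$,

$$\Delta\le\ln\frac{ww'}{\hat w^2}\le\ln\frac{w'}a\le t(w'-a)+(\omega-1-\ln\omega).$$

The last step is $\ln(tw')\le tw'-1$. By (11), the final bracket is less than $0.67<\ln2$.

Suppose now that $a>1.6$, and put $\beta=a-s_0>0.89$. Lower the larger of $w,w'$ to the smaller one, and then move down the diagonal to $(\hat w,\hat w)$. By (9) and (10),

$$\Delta\le\ln\frac{\max(w,w')-s_0}{\hat w-s_0}\le\ln2+\ln\Big(1+\frac{|D|-\beta}{w-s_0+\beta}\Big).$$

Since $|D|-\beta\le D^2/(4\beta)$ and $w-s_0+\beta\ge2\beta$, the last term is at most $D^2/(8\beta^2)\le D^2/6$. As $t(w'-a)>0$ in this case, the proof is complete. ∎

### A.3 Proof of Theorem 4.1

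**Part (a).** Apply Lemma A.1 in dimension $2d$ to the quadratic $Q$ of Lemma 3.1. We first show that $\Lambda(\mathbf w,\mathbf w')$ satisfies (9) and (10) as a function of each pair $(w_k,w_k')$, whatever the other coordinates are. Let $(\mathbf Y,\mathbf Y')\sim P_{(\mathbf w,\mathbf w')}$.

Three of the four bounds in (9) are Lemma A.1(ii). For the fourth, the form of $Q$ shows that, given $\mathbf Y$, the variable $Y_k'$ has pdf $q(\cdot\,;\theta)$ for some $\theta$ depending on $\mathbf Y$. Its conditional density at zero is therefore $\tau(\mathbb E[Y_k'\mid\mathbf Y])$. By the convexity of $\tau$,

$$\frac{\partial\Lambda}{\partial w_k'}=\mathbb E\,\tau\big(\mathbb E[Y_k'\mid\mathbf Y]\big)\ge\tau(w_k').$$

For (10), let $w_k=w_k'=s$ and $V=\min(Y_k,Y_k')$. The survival function $S$ of $V$ is log-concave by (F1). The pair $(Y_k,Y_k')$ has a bounded density, so $-S'(0+)$ is the sum of its two marginal densities at zero. By (F4), this sum is at most $1/\mathbb EV$.

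Before truncation, the vector $(\mathbf z-B\mathbf z,\ \mathbf z'-B\mathbf z)$ has identity covariance. Hence $\operatorname{Var}(Y_k'-Y_k)\le2$ by (F2), and

$$\mathbb EV=s-\tfrac12\mathbb E|Y_k'-Y_k|\ge s-1/\sqrt2 .$$

This proves (10).

Now let $(\mathbf w,\mathbf w')$ be the mean of the normalized integrand of (6) at $\boldsymbol\nu=\mathbf 0$, and put $\hat{\mathbf w}=(\mathbf w+\mathbf a)/2$. The term $\boldsymbol\nu^\top(\mathbf y'-\mathbf y)$ vanishes at $(\hat{\mathbf w},\hat{\mathbf w})$. Lemma A.1(i) therefore gives, for every $\boldsymbol\nu$,

$$\ln\frac{M(\boldsymbol\mu^*)}{M(\boldsymbol\mu^*+\boldsymbol\nu)}\le\big[\Lambda(\mathbf w,\mathbf w')-\Lambda(\hat{\mathbf w},\hat{\mathbf w})\big]-\big[Q(\mathbf w,\mathbf w')-Q(\hat{\mathbf w},\hat{\mathbf w})\big].$$

Write $\mathbf x=(I-B)(\mathbf w-\mathbf a)$ and $D_k=w_k'-w_k$. The second bracket equals

$$\sum_k\Big[t_k(w_k'-a_k)+\tfrac14x_k^2+\tfrac12(x_k+D_k)^2\Big]\ \ge\ \sum_k\Big[t_k(w_k'-a_k)+\tfrac16D_k^2\Big],$$

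where we minimized over each $x_k$. Applying Lemma A.2 to the $d$ pairs in turn bounds the first bracket by $d\ln2$ plus this last sum. Part (a) follows.

**Part (b).** Apply Lemma A.1 in dimension $d$ to the quadratic in (5), whose Hessian is $H=(I-B)^\top(I-B)$. Let $\mathbf w$ be the mean of the normalized integrand, and $\mathbf x=(I-B)(\mathbf w-\mathbf a)$. Then

$$-\ln K=\ln C-\mathbf t^\top(\mathbf w-\mathbf a)-\tfrac12\|\mathbf x\|^2+\Lambda(\mathbf w). \tag{13}$$

Set $s_k=w_k$ if $w_k\le\frac23a_k$, and $s_k=w_k/\sqrt2$ otherwise. Take $\mathbf V\sim P_{\mathbf s}$ and

$$\hat{\mathbf Y}=\frac{\mathbf w+\mathbf a}2+\frac{\mathbf V-\mathbf s}{\sqrt2}.$$

This vector is positive, by the choice of $\mathbf s$. Jensen's inequality gives $\ln\int e^{G}\ge\mathbb EG(\hat{\mathbf Y})+\operatorname{Ent}(\hat{\mathbf Y})$, where $\operatorname{Ent}$ is differential entropy, and we apply this to the integral in (7). Since $0<h'(y)\le1/y$, we have $h(y)-h(a)\ge\ln\min(1,y/a)$. Together with Lemma A.1(iii), this yields

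$$\ln\frac{M(\boldsymbol\mu)}{K^2}\ge\ln C-\mathbf t^\top(\mathbf w-\mathbf a)-\tfrac14\|\mathbf x\|^2+\Lambda(\mathbf s)-\frac d2\ln2+\sum_kA_k,$$

where $A_k=\mathbb E\ln\min(1,\hat Y_k/a_k)$. Subtract (13) and use Lemma A.1(ii) to obtain

$$\ln\frac{M(\boldsymbol\mu)}K\ge-\frac d2\ln2+\sum_k\Big[A_k-\ln\frac{w_k}{s_k}\Big].$$

It remains to show that each bracket is at least $-\ln2$.

Put $r=w_k/a_k$, $\sigma=s_k/(\sqrt2a_k)$ and $\alpha=(1+r)/2-\sigma$. Then $\hat Y_k/a_k-\alpha$ is a positive log-concave variable with mean $\sigma$. The function $\ln\min(1,\cdot)$ is concave, so comparison with the exponential law in (F4) gives

$$A_k\ge\ln\alpha+\int_\alpha^1e^{-(y-\alpha)/\sigma}\,\frac{\mathrm dy}y .$$

If $r\le2/3$, then $\sigma=r/\sqrt2$ and $2\alpha=1-(\sqrt2-1)r$. Here $(1-\alpha)/\sigma\ge1.35$, so the integral is at least $\sigma(1-e^{-1.35})\ge r/2$. Also $\ln(2\alpha)\ge-r/2$, because the left side is concave in $r$ and the inequality holds at $r=0$ and $r=2/3$. Thus $A_k\ge-\ln2$.

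If $r>2/3$, then $\alpha=1/2$ and $\sigma>1/3$. By Jensen's inequality for the pdf $1/(y\ln2)$ on $[\frac12,1]$, the integral is at least

$$\ln2\cdot\exp\Big(-3\Big[\frac1{2\ln2}-\frac12\Big]\Big)\ge e^{-0.67}\ln2>\tfrac12\ln2 .$$

Since $\ln(w_k/s_k)=\frac12\ln2$, the bracket is again at least $-\ln2$.

**Part (c).** Integrating (2) shows that $h_k((y+a_k)/2)\ge h_k(a_k)-\ln2$ for all $y\in I_k$. Restrict the integral in (7) to $(\mathscr C+\mathbf a)/2$ and replace $\mathbf z$ by $\mathbf z/2$. This gives

$$\frac{M(\boldsymbol\mu)}{K^2}\ge4^{-d}C\int_{\mathscr C}\exp\big(-\mathbf t^\top\mathbf z-\tfrac14\|\mathbf z-B\mathbf z\|^2\big)\,\mathrm d\mathbf y\ge\frac{4^{-d}}K .\qquad ∎$$

### A.4 Proof of Theorem 4.2

Given $B$ and $\mathbf a>\mathbf 0$, we can choose $\mathbf m_0$ so that $\nabla\ln p(\mathbf a)=-\mathbf t$. By Lemma 3.1, $\mathbf a$ is then the saddle point. We may therefore specify a one-sided problem by the pair $(B,\mathbf a)$.

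**A good tilt in dimension $n=d-1$.** Fix $R>0$ and $\lambda=2n/(n+2)$. Let all $a_k=a$, write $t=\tau(a)$, and set

$$(B\mathbf z)_k=Rt\,(z_{k-1}-z_{k-2})\quad(3\le k\le n),\qquad \nu_k=(1-\lambda)t\quad(1\le k\le n).$$

The first two rows of $B$ are zero. Substitute $\mathbf u=t\mathbf y$ and $\mathbf u'=t\mathbf y'$ in (5) and (6). The identity $q(0;\theta(a))=t$ gives $e^{-h(a)}=te^{-ta+a^2/2}$, and so

$$Ce^{-\mathbf t^\top\mathbf z}\,\mathrm d\mathbf y=e^{na^2/2}\,e^{-\sum_ku_k}\,\mathrm d\mathbf u .$$

The linear part of the exponent in (6) becomes $-(2-\lambda)\sum_ku_k-\lambda\sum_ku_k'$.

As $a\downarrow0$, we have $t\to\infty$ and $\mathbf z,\mathbf z'\to\mathbf 0$ for fixed $\mathbf u,\mathbf u'$, while $(B\mathbf z)_k=R(u_{k-1}-u_{k-2})$ does not change. Dominated convergence yields

$$\frac1K\to J(1,1),\qquad \frac{M(\boldsymbol\mu^*)}{K^2}\to J(1,2),\qquad \frac{M(\boldsymbol\mu^*+\boldsymbol\nu)}{K^2}\to\lambda^{-n}J(2-\lambda,2),$$

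where

$$J(r,\alpha)=\int_{\mathbf u\ge\mathbf 0}\exp\Big(-r\sum_{k=1}^nu_k-\frac{\alpha R^2}2\sum_{k=3}^n(u_{k-1}-u_{k-2})^2\Big)\mathrm d\mathbf u .$$

Take $u_1$, $u_n$ and the $n-2$ quantities $R(u_{k-1}-u_{k-2})$ as new variables. A second application of dominated convergence gives

$$R^{n-2}J(r,\alpha)\to\frac{(2\pi/\alpha)^{(n-2)/2}}{(n-1)r^2},\qquad R\uparrow\infty .$$

Hence, in the iterated limit,

$$\frac{M(\boldsymbol\mu^*)}{M(\boldsymbol\mu^*+\boldsymbol\nu)}\to\lambda^n(2-\lambda)^2,\qquad \frac K{M(\boldsymbol\mu^*+\boldsymbol\nu)}\to2^{(n-2)/2}\lambda^n(2-\lambda)^2 .$$

We have $\lambda^n(2-\lambda)^2\ge8e^{-2}\,2^d/(d+1)^2$ and $8e^{-2}>1$. We can thus fix $R$ and $a$ so that the two ratios strictly exceed $2^d/(d+1)^2$ and $2^{3d/2}/(3(d+1)^2)$, respectively.

**Making the good tilt equal to zero.** Let $\boldsymbol\beta=(I-B)^\top(\mathbf t-\boldsymbol\nu)-\mathbf t\in\mathbb R^n$. Append a $d$-th variable with $t_d=\tau(a_d)$ and $\nu_d=0$, and give $B$ the last row $(\boldsymbol\beta^\top/t_d,\,0)$. The enlarged problem satisfies $(I-B)^\top(\mathbf t-\boldsymbol\nu)=\mathbf t$. Comparison with (4) shows that $\boldsymbol\mu^*+\boldsymbol\nu=\mathbf 0$.

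Integrating out the new variables multiplies the old integrand in (5) by $\chi(\boldsymbol\beta^\top\mathbf z/t_d)$, and the old integrands in (6) by its square. Here

$$\chi(x)=e^{-h(a_d)}\int_0^\infty\exp\big(-t_dz_d-\tfrac12(z_d-x)^2\big)\,\mathrm dy_d=e^{-x^2/2}\,\mathbb E\,e^{x(Y-a_d)},$$

with $Y\sim q(\cdot\,;\theta(a_d))$. The function $\chi$ is log-concave, with $\chi(0)=1$ and $\chi'(0)=0$, so $\chi\le1$. Jensen's inequality gives $\chi(x)\ge e^{-x^2/2}$.

As $a_d\downarrow0$ we have $t_d\to\infty$, so all three integrals converge to their $n$-dimensional values. The strict inequalities therefore persist for small $a_d$. ∎

### A.5 Proof of Theorem 4.3

We use the variables (8) in the order $T,U_1,\dots,U_n,V_1,\dots,V_n$. Unless stated otherwise, limits are taken as $n\to\infty$ with $\gamma\ge2$ fixed.

**The order.** We have $\mathbb P(T\ge0)\to0$, whereas $\mathbb P(U_j\ge0)\to\Phi(-b)$ and $\mathbb P(V_j\ge0)\to\Phi(\kappa-b)$. The heuristic thus selects $T$ first, and fixes it at its truncated mean $\bar s\in(0,1)$.

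Given $T=\bar s$, the pairs $(U_j,V_j)$ are independent. The ratio of conditional mean to conditional standard deviation is $b\bar s/n$ for $U_j$. For $V_j$ it is

$$\frac{b\bar s+\eta\gamma-\kappa\bar s}{\sqrt{n^2+\eta^2}},$$

which is larger for large $n$, because $\eta\gamma\ge8\kappa$. Once $U_j$ is fixed at its truncated mean, which exceeds $3/4$, the ratio for $V_j$ is of order $n$. Hence all the $U_j$ precede all the $V_j$. The order within each group does not affect either estimator.

**The SOV estimator.** Up to a constant factor, the SOV weight is

$$W=\big(2\Phi(bT/n)\big)^n\prod_{j=1}^n\Phi\Big(\gamma+\frac{nU_j-\kappa T}\eta\Big).$$

Under the SOV proposal, $T$ has pdf proportional to $e^{-s-s^2/(2n)}$ on $s\ge0$. Given $T=s$, the $U_j$ are iid with pdf $q(\cdot\,;bs/n)$. For $i=1,2$, the conditional moment $\mathbb E[W^i\mid T=s]$ is therefore

$$G_{i,n}(s)=\big(2\Phi(bs/n)\big)^{n(i-1)}\Big(2\int_0^\infty\phi(u-bs/n)\,\Phi^i\Big(\gamma+\frac{nu-\kappa s}\eta\Big)\mathrm du\Big)^n .$$

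By (F1), this formula defines a log-concave function of $s\in\mathbb R$. Write $\Phi^i=1-(1-\Phi^i)$ and substitute $x=\gamma+(nu-\kappa s)/\eta$ in the second term. Since $2\phi(0)b=2$, we find that $\ln G_{i,n}(s)$ converges pointwise to

$$F_i(s)=2is-\frac{2\gamma^2}\varrho\int_{\gamma-s/\gamma^2}^\infty\big(1-\Phi^i(x)\big)\,\mathrm dx .$$

Its derivative is

$$F_i'(s)=2i-\frac2\varrho\big(1-\Phi^i(\gamma-s/\gamma^2)\big),$$

so $F_1'(0)=0$ and $F_2'(0)=2\varrho<1/2$. Pointwise convergence of differentiable concave functions to a differentiable limit implies convergence of the derivatives. Hence, for large $n$,

$$(\ln G_{i,n})'(s)\le1/2\qquad\text{for all } s\ge0. \tag{14}$$

Dominated convergence now gives

$$\lim_{n\to\infty}M(\mathbf 0)=e^{F_2(0)-2F_1(0)}\ \frac{\int_0^\infty e^{-s+F_2(s)-F_2(0)}\,\mathrm ds}{\big(\int_0^\infty e^{-s+F_1(s)-F_1(0)}\,\mathrm ds\big)^2}. \tag{15}$$

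Let $\gamma\uparrow\infty$ in (15). By Mills' ratio, $\overline\Phi(\gamma-s/\gamma^2)/\varrho\to1$ locally uniformly in $s$, so $F_i'\to0$ locally uniformly. Since $F_i(s)-F_i(0)\le s/2$, both integrals tend to one. In addition,

$$F_2(0)-2F_1(0)=\frac{2\gamma^2}\varrho\int_\gamma^\infty\overline\Phi^{\,2}(x)\,\mathrm dx\le2\gamma^2\int_\gamma^\infty\overline\Phi(x)\,\mathrm dx\to0 .$$

Fix $\gamma$ so that (15) is less than $1+\varepsilon$. Then $M(\mathbf 0)\le1+\varepsilon$ for all large $n$.

**The saddle point.** The sequential conditional standard deviations of $T,U_j,V_j$ are $\sqrt n$, $1$ and $\eta/n$. By uniqueness and symmetry, the maximizer of $\Psi$ has $T=s$, $U_j=u$ and $V_j=v$ for all $j$. On such points, up to a constant,

$$\Psi=h\Big(\frac s{\sqrt n}\Big)-\frac{(s+n)^2}{2n}+n\Big[h(u)-\frac12\Big(u-\frac{bs}n\Big)^2+h\Big(\frac{nv}\eta\Big)-\frac12\Big(\frac{n(v-u)+\kappa s}\eta-\gamma\Big)^2\Big].$$

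Put $\lambda=(n/\eta)\,\tau(nv/\eta)>0$. The stationarity equations in $v$, $u$ and $s$ are

$$v=u+\frac{\eta\gamma-\kappa s}n+\frac{\eta^2\lambda}{n^2},\qquad \theta(u)=\frac{bs}n+\lambda,$$

$$\frac sn=-1+b\big(\tau(u)+\lambda\big)-\kappa\lambda+\frac{\tau(s/\sqrt n)}{\sqrt n}.$$

Let $\delta=1/(4\kappa)$, and suppose that $s\le\delta n$ for infinitely many $n$. The second equation gives $\theta(u)>0$, so $u>\sqrt{2/\pi}>3/4$. The first then gives $v>1/2$, and hence $\lambda\le(n/\eta)\,\tau(n/(2\eta))\to0$.

It follows that $b\,\theta(u)\le b\varrho/4+o(1)$. Since $\tau(u)=u-\theta(u)$ and $b\sqrt{2/\pi}=2$, the third equation yields

$$s/n\ge1-b\varrho/4-o(1).$$

The right side eventually exceeds $1/2>\delta$, which is a contradiction. Thus $s>\delta n$ for all large $n$.

**The MET estimator.** By Lemma 3.1, under the minimax proposal $T/\sqrt n$ has pdf $q(\cdot\,;\theta(s/\sqrt n))$. For large $n$ we have $\theta(s/\sqrt n)\ge\delta\sqrt n-1$. The event $\mathscr A=\{T\le\delta n/2\}$ therefore has proposal probability at most $2\Phi(1-\delta\sqrt n/2)$.

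Under the target law $\mathbb P_f$, with pdf $p/\ell$ on $\mathscr C$, the pdf of $T$ is proportional to $e^{-s-s^2/(2n)}G_{1,n}(s)$. By (14), its logarithmic derivative is at most $-1/2$, so $\mathbb P_f(\mathscr A^c)\le e^{-\delta n/4}$. With $c=\delta^2/40$ and $n$ large, we conclude that

$$\mathbb P_{\boldsymbol\mu^*}(\mathscr A)\le e^{-2cd},\qquad \mathbb P_f(\mathscr A^c)\le e^{-2cd}.$$

The Cauchy–Schwarz inequality gives

$$M(\boldsymbol\mu^*)\ge\frac{\mathbb P_f(\mathscr A)^2}{\mathbb P_{\boldsymbol\mu^*}(\mathscr A)}\ge e^{cd}.$$

For the last assertion we argue as in Chatterjee and Diaconis (2018). The probability that any of the $N\le e^{cd}$ draws falls in $\mathscr A$ is at most $e^{-cd}$. If none does, $\bar\ell$ equals the average of the variables $\hat\ell\,\mathbb I_{\mathscr A^c}$. Each of these has expectation $\ell\,\mathbb P_f(\mathscr A^c)\le e^{-2cd}\ell$. By Markov's inequality, their average exceeds $e^{-cd}\ell$ with probability at most $e^{-cd}$. ∎
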